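# Asymptotically optimal designs for the trend of an Ornstein–Uhlenbeck sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baran, Sikolya and Stehlík proposed the Ornstein–Uhlenbeck sheet as an error model for methane flux measurements. They showed that, among rectangular grids, the equidistant one is best for estimating a constant trend. We optimize over all designs with $N$ points. The best grid falls short of the information in the whole field by an amount of order $1/N$. We prove that the least possible loss is asymptotic to $\frac\kappa4(\alpha\beta|\mathcal X|)^3N^{-2}\ln N$. Here $\alpha,\beta$ are the correlation parameters, $|\mathcal X|$ is the area of the design space, and $\kappa$ is a universal constant with $0.01424<\kappa<0.01549$. We also obtain the corresponding formula, and the limiting density of D-optimal designs, for smooth trends such as the modified Arrhenius model. Designs built from the golden ratio lattice asymptotically need at most 4.3% more observations than optimal ones.

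## 1 Introduction

Reaction rates of atmospheric methane are measured with correlated errors, so the precision of a fitted model depends strongly on where the measurements are taken. Baran et al. (2015) describe such data by

$$Y(s,t)=\eta(s,t;\theta)+\varepsilon(s,t),\qquad (s,t)\in\mathcal X=[a_1,b_1]\times[a_2,b_2].$$

Here $t$ is temperature, $s$ is an environmental variable, and $\varepsilon$ is an Ornstein–Uhlenbeck (OU) sheet, the centred Gaussian field with

$$\mathsf E\,\varepsilon(s_1,t_1)\varepsilon(s_2,t_2)=\sigma^2\exp\big(-\alpha|s_1-s_2|-\beta|t_1-t_2|\big).$$

We take $\alpha,\beta>0$ as known and set $\sigma=1$. Their Theorem 2.1 states that the directionally equidistant design maximizes the Fisher information on a constant trend among $n\times m$ grids. Their Theorems 3.1 and 3.2 give the information of a grid in the Arrhenius model. Related optimality results also restrict the design, either to monotonic sets (Baran and Stehlík, 2015) or to grids (Baran, 2017; Dasgupta et al., 2021).

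For one design variable, Sacks and Ylvisaker (1966, 1968) solved the unrestricted problem asymptotically. They found the leading term of the lost information and an optimal density of design points. In the plane, product designs are inefficient (Ylvisaker, 1975), and the problem is tied to cubature and $L_2$ discrepancy (Woźniakowski, 1991). The smallest squared cubature error is known to have order $N^{-2}\ln N$. This goes back to Roth (1954) and Davenport (1956); for arbitrary weights see Ritter et al. (1995) and Dũng and Ullrich (2015). To our knowledge, it was not known whether the normalized error converges. The order alone determines neither the efficiency of a design nor the distribution of optimal points.

In this paper we prove a planar counterpart of the Sacks–Ylvisaker theorem. Section 2 establishes the limiting constant, bounds it within 9%, and treats the constant trend. Section 3 deals with smooth trends, and Section 4 compares designs. The proofs are given in the Appendix.

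## 2 Optimal designs for the OU sheet with constant trend

### 2.1 A universal constant

All rectangles below are parallel to the axes, and $\lambda$ is Lebesgue measure. For a rectangle $R=I\times J$, let $H_0(R)=H_0^1(I)\otimes H_0^1(J)$, with norm $\|g_{st}\|_{L_2}$. Its elements are continuous and vanish on $\partial R$, and we extend them by zero. For a signed measure $\rho$ write $\rho(g)=\int g\,d\rho$ and

$$\|\rho\|_R:=\sup\big\{|\rho(g)|:\ g\in H_0(R),\ \|g_{st}\|_{L_2}\le1\big\}.$$

A *rule* is a finite sum $\nu=\sum_p w_p\delta_p$ with arbitrary real weights. Put

$$e_N:=\inf\big\{\|\lambda-\nu\|_{[0,1]^2}:\ \nu\text{ has at most }N\text{ atoms}\big\}.$$

By scaling, the corresponding infimum on $R$ is $|R|^{3/2}e_N$.

**Theorem 2.1.** *With $\tau=(1+\sqrt5)/2$,*

$$\kappa_-:=\frac9{64\pi^2}\le\liminf_{N\to\infty}\frac{N^2e_N^2}{\ln N}\le\limsup_{N\to\infty}\frac{N^2e_N^2}{\ln N}\le\frac1{60\sqrt5\,\ln\tau}=:\kappa_+.$$

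Numerically, $\kappa_-=0.014248\ldots$ and $\kappa_+=0.015489\ldots$ The new part is the lower bound. The value $\kappa_+$ is known from Fibonacci lattices (see Hinrichs et al., 2021), and we include a short derivation of it.

**Theorem 2.2.** *The limit $\kappa:=\lim_{N\to\infty}N^2e_N^2/\ln N$ exists. It is attained by a sequence of rules with at most $N$ atoms in which all but $o(N)$ weights have modulus at most $(\ln N)^{1/4}/N$.*

**Remark 2.3.** Let $D(s,t)=(\lambda-\nu)([0,s]\times[0,t])$. Since $(\lambda-\nu)(g)=\int Dg_{st}$ for $g\in H_0([0,1]^2)$, every rule with $N$ atoms satisfies

$$N\|D\|_{L_2}\ge\Big(\frac3{8\pi}-o(1)\Big)\sqrt{\ln N},\qquad \frac3{8\pi}=0.1193\ldots$$

The best earlier constant known to us in this inequality of Roth is $0.0515\ldots$, obtained for equal weights by Hinrichs and Larcher (2016).

### 2.2 D-optimality

A design is a finite set $\xi\subset\mathcal X$, and $C(\xi)$ denotes the covariance matrix of its observations. For $\eta\equiv\theta$ the Fisher information is $M_\theta(\xi)=\mathbf 1^\top C(\xi)^{-1}\mathbf 1$. Put $\alpha_0=\alpha(b_1-a_1)$ and $\beta_0=\beta(b_2-a_2)$. Observing the whole field gives the information $M_\infty=(1+\alpha_0/2)(1+\beta_0/2)$.

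**Theorem 2.4.** *As $N\to\infty$,*

$$M_\infty-\sup_{|\xi|\le N}M_\theta(\xi)\sim\frac{\kappa\,(\alpha_0\beta_0)^3}{4}\,\frac{\ln N}{N^2}.\tag{2.1}$$

*Every sequence of designs attaining (2.1) is asymptotically uniformly distributed on $\mathcal X$. There is a single sequence that attains (2.1) for all $\alpha,\beta>0$.*

Thus the optimal designs, like the equidistant grid, can be chosen without knowing the correlation parameters.

## 3 D-optimal designs for smooth trends and the Arrhenius model

Let $\theta\in\mathbb R^r$, and let $f=(f_1,\dots,f_r)^\top$ be the gradient of $\eta$ in $\theta$ at the nominal parameter value. Assume that the $f_j$ are linearly independent and belong to $C^6(\mathcal X)$. The information matrix is $M(\xi)=F^\top C(\xi)^{-1}F$, where $F$ has rows $f(p)^\top$, $p\in\xi$.

The reproducing kernel Hilbert space of the sheet is $\mathcal H=\mathcal H_\alpha\otimes\mathcal H_\beta$. Here $\mathcal H_\alpha$ is $H^1[a_1,b_1]$ with

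$$\|g\|_\alpha^2=\frac1{2\alpha}\int_{a_1}^{b_1}\big(g'^2+\alpha^2g^2\big)+\frac{g(a_1)^2+g(b_1)^2}2,\tag{3.1}$$

and $\mathcal H_\beta$ is defined likewise. The information in the whole field is $M_\infty=(\langle f_i,f_j\rangle_{\mathcal H})$. Define

$$\phi:=\frac{(\alpha^2-\partial_s^2)(\beta^2-\partial_t^2)f}{4\alpha\beta},\qquad \psi:=\big(\phi^\top M_\infty^{-1}\phi\big)^{1/2}.$$

**Theorem 3.1.** *If $\psi\not\equiv0$, then*

$$1-\sup_{|\xi|\le N}\frac{\det M(\xi)}{\det M_\infty}\sim4\alpha\beta\kappa\Big(\int_{\mathcal X}\psi^{2/3}\,d\lambda\Big)^3\frac{\ln N}{N^2}.\tag{3.2}$$

*For every sequence $\xi_N$ attaining (3.2), the measures $N^{-1}\sum_{p\in\xi_N}\delta_p$ converge weakly to the probability measure with density proportional to $\psi^{2/3}$.*

**Example 3.2.** In the modified Arrhenius model, $\eta=t^{-\mu}e^{-B/t}$ with $a_2>0$. If only $B$ is unknown, then $f(t)=-t^{-\mu-1}e^{-B/t}$ and $\phi=\alpha(\beta^2f-f'')/(4\beta)$. The least loss of information on $B$ is therefore asymptotic to

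$$\frac{\kappa\,\alpha_0^3}{4\beta}\Big(\int_{a_2}^{b_2}|\beta^2f-f''|^{2/3}dt\Big)^3\frac{\ln N}{N^2}.$$

If $\mu$ is also unknown, take $f=-t^{-\mu}e^{-B/t}(\ln t,\,1/t)^\top$. In both cases the optimal points are asymptotically uniform in $s$. Their density in $t$ is proportional to $\big((\beta^2f-f'')^\top M_\infty^{-1}(\beta^2f-f'')\big)^{1/3}$.

## 4 Comparisons of designs

Consider the constant trend. On a monotonic set with coordinate increments $d_i,\delta_i$, the information is $1+\sum_i\tanh((\alpha d_i+\beta\delta_i)/2)$ (Baran and Stehlík, 2015). This is at most $1+(\alpha_0+\beta_0)/2$. The best $n\times m$ grid has information

$$\Big(1+(n-1)\tanh\frac{\alpha_0}{2(n-1)}\Big)\Big(1+(m-1)\tanh\frac{\beta_0}{2(m-1)}\Big)$$

(Baran et al., 2015). Expanding $\tanh$ and optimizing under $nm\le N$ gives the second row of Table 1. The third row comes from using the lattice rules of Section A.1 in the construction of Section A.3.

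| Design | Asymptotic loss $M_\infty-M_\theta$ |
|---|---|
| best monotonic set | $\alpha_0\beta_0/4$ |
| best grid | $\frac1{12}\sqrt{M_\infty}\,(\alpha_0\beta_0)^{3/2}N^{-1}$ |
| golden ratio lattice with $o(N)$ boundary points | at most $\frac14\kappa_+(\alpha_0\beta_0)^3N^{-2}\ln N$ |
| best design | $\frac14\kappa(\alpha_0\beta_0)^3N^{-2}\ln N$ |

*Table 1: Information lost by designs with at most $N$ points.*

The information of any $N$-point grid is thus reached with $O(\sqrt{N\ln N})$ observations. Since $\sqrt{\kappa_+/\kappa_-}<1.043$, lattice designs asymptotically match the best possible design with at most 4.3% more observations. The same holds for the trends of Section 3, with a separate lattice in each cell of a fine partition.

## 5 Conclusions

Without the restriction to grids, the least loss of information has an exact leading term, and its dependence on the trend and on the correlation parameters is explicit. The results are asymptotic and do not identify the optimal design for a given $N$.

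We have not determined $\kappa$ exactly. The narrow gap in Theorem 2.1 suggests that $\kappa=\kappa_+$, as does the optimality of small Fibonacci lattices among periodic rules with equal weights (Hinrichs and Oettershagen, 2016).

## A Appendix

### A.1 Proof of Theorem 2.1

*Lower bound.* We average a Fourier inequality over aspect ratios, as in the approach of Montgomery (1994) to Roth's theorem. Signed weights are handled by a rank inequality of the kind used by Vybíral (2020) and Krieg and Vybíral (2023).

Let $\nu$ be a rule on $[0,1]^2$ with at most $N$ atoms and Fourier coefficients $\hat\nu(k)$, $k\in\mathbb Z^2$. Put $K=\lfloor N/\ln N\rfloor$. Atoms on the boundary do not affect $\|\lambda-\nu\|_{[0,1]^2}$, so we may add some.

By discrete Fourier inversion, we can add atoms at $(j/(2K+1),0)$, $0\le j\le2K$, so that $\hat\nu(0)=1$ and $\hat\nu(k_1,0)=0$ for $0<|k_1|\le K$. We then add atoms at $(0,j/(2K+1))$, of total mass zero, so that $\hat\nu(0,k_2)=0$ for $0<|k_2|\le K$. The second step leaves every $\hat\nu(k_1,0)$ unchanged. The rule now has at most $N'=N+4K+2$ atoms.

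The functions $(e^{2\pi ik_1s}-1)(e^{2\pi ik_2t}-1)/(4\pi^2k_1k_2)$ are orthonormal in the complexification of $H_0([0,1]^2)$. Hence

$$\|\lambda-\nu\|_{[0,1]^2}^2\ge\frac{\Sigma}{16\pi^4},\qquad \Sigma:=\sum_{0<|k_1|,|k_2|\le K}\frac{|\hat\nu(k)|^2}{k_1^2k_2^2}.\tag{A.1}$$

Let $\gamma(z)=(1-|z|^2)_+$ on $\mathbb R^2$, and let $G=\gamma*\gamma$. We have $\int\gamma=\pi/2$, $\int\gamma^2=\pi/3$ and $\int|z|^2\gamma=\pi/6$. Since $G$ is radial,

$$\int_0^\infty\!\!\int_0^\infty uv\,G(u,v)\,du\,dv=\frac1{4\pi}\int|z|^2G=\frac1{4\pi}\cdot2\cdot\frac\pi2\cdot\frac\pi6=\frac\pi{24}.\tag{A.2}$$

Fix $X>x_0:=4/(3\pi)$. Consider all $a,b$ with $\ln^2N\le a\le N/\ln^2N$ and $x:=ab/N\in[x_0,X]$. Both $a$ and $b$ tend to infinity uniformly, and $2a,2b\le K$ for large $N$.

Put $\gamma_l=\gamma(l_1/a,l_2/b)$ for $l\in\mathbb Z^2$. The Hermitian matrix $\big(\sqrt{\gamma_l\gamma_{l'}}\,\hat\nu(l-l')\big)$ has rank at most $N'$ and trace $\sum\gamma_l$. The Cauchy–Schwarz inequality for its eigenvalues gives

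$$\sum_{k\ne0}|\hat\nu(k)|^2\sum_l\gamma_l\gamma_{l+k}\ge\frac1{N'}\Big(\sum_l\gamma_l\Big)^2-\sum_l\gamma_l^2.$$

Only frequencies with $0<|k_1|\le2a$ and $0<|k_2|\le2b$ contribute on the left. After division by $ab$, the sums over $l$ are Riemann sums of uniformly Lipschitz functions. So there are $\epsilon_N\to0$, independent of $a,b$ and $\nu$, such that $G_N=G+\epsilon_N\mathbf 1_{[-2,2]^2}$ satisfies

$$\sum_{0<|k_1|,|k_2|\le K}G_N\Big(\frac{|k_1|}a,\frac{|k_2|}b\Big)|\hat\nu(k)|^2\ge\frac{\pi^2x}4-\frac\pi3-\epsilon_N.$$

Integrate this against $(ab)^{-3}da\,db=N^{-2}x^{-3}dx\,da/a$. On the left, extend the integral to all $a,b>0$, substitute $u=|k_1|/a$ and $v=|k_2|/b$, and use (A.2). We obtain

$$\Big(\frac\pi{24}+o(1)\Big)\Sigma\ge(1-o(1))\frac{\ln N}{N^2}\int_{x_0}^X\Big(\frac{\pi^2x}4-\frac\pi3\Big)\frac{dx}{x^3}.$$

The last integral tends to $3\pi^3/32$ as $X\to\infty$. By (A.1), the lower limit in the theorem is at least

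$$\frac1{16\pi^4}\cdot\frac{24}\pi\cdot\frac{3\pi^3}{32}=\frac9{64\pi^2}.$$

*Upper bound.* Let $z'$ denote the conjugate of $z\in\mathbb Z[\tau]$. Let $\Gamma$ be the lattice of covolume $1/N$ whose dual is

$$\Gamma^*=5^{-1/4}\sqrt N\,\{(z,z'):z\in\mathbb Z[\tau]\}.$$

Shift $\Gamma$ uniformly at random, and let $\nu$ give weight $1/N$ to each of the $N+O(\sqrt N)$ shifted points in the unit square.

By Parseval's identity, $\mathsf E\,(\lambda-\nu)(g)^2=\sum_{y\in\Gamma^*\setminus0}|\hat g(y)|^2$ for $g\in H_0([0,1]^2)$. On $H_0^1[0,1]$, the Fourier transform at $u$ is a functional of squared norm at most $h(u):=\min(1,(2\pi u)^{-2})$. Summing over an orthonormal product basis gives

$$\mathsf E\|\lambda-\nu\|_{[0,1]^2}^2\le\sum_{y\in\Gamma^*\setminus0}h(y_1)h(y_2).$$

Group the terms by the ideal generated by $z$. The units are $\pm\tau^j$. For an ideal of norm $m$, therefore, $|y_1y_2|=P:=Nm/\sqrt5$, and $|y_1|$ runs twice through a geometric progression of ratio $\tau$.

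There are $2\ln P/\ln\tau+O(1)$ terms with $1\le|y_1|\le P$, each at most $(16\pi^4P^2)^{-1}$. The other terms sum to $O(P^{-2})$. Using the classical value $\zeta_{\mathbb Q(\sqrt5)}(2)=2\pi^4/(75\sqrt5)$, we get

$$\mathsf E\|\lambda-\nu\|_{[0,1]^2}^2\le\frac{10\,\zeta_{\mathbb Q(\sqrt5)}(2)}{16\pi^4\ln\tau}\,\frac{\ln N}{N^2}+O(N^{-2})=\kappa_+\frac{\ln N}{N^2}+O(N^{-2}).$$

Some shift does at least as well as the mean. $\square$

### A.2 Proof of Theorem 2.2

In this proof $\kappa$ denotes the lower limit, which is positive and finite by Theorem 2.1. We view nearly optimal rules from a random position and at a random aspect ratio, pass to a limit on the whole plane, and cut rules of every size out of this limit. This follows the idea of local weak convergence (Aldous and Steele, 2004). The main difficulty is that the weights may be signed and arbitrarily large.

For an interval $I$ put $\Lambda_I(s)=|I|^{-1/2}\operatorname{dist}(s,\mathbb R\setminus I)$. The *tent* of $S=I\times J$ is $\Lambda_S=\Lambda_I\otimes\Lambda_J$, and it satisfies $\Lambda_S^2\le|S|$. A dyadic subrectangle of $R$ has *level* $(i,j)$ if its sides are $2^{-i}$ and $2^{-j}$ times those of $R$. The mixed derivatives of the tents are the product Haar functions. Hence the tents of all dyadic subrectangles form an orthonormal basis of $H_0(R)$, and

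$$\|\rho\|_R^2=\sum_S\rho(\Lambda_S)^2.\tag{A.3}$$

*Step 1: a stationary limit.* Along a subsequence, choose rules $\nu_N$ on $Q_N=[0,\sqrt N]^2$ with at most $N$ atoms and $\|\lambda-\nu_N\|_{Q_N}^2\sim\kappa N\ln N$. Define

$$F_N(a,b)=\frac1{ab}\int(\lambda-\nu_N)\big(\Lambda_{u+[0,a]\times[0,b]}\big)^2\,du,$$

where the integral is over those $u$ for which the rectangle lies in $Q_N$.

Tile the plane with rectangles of size $2^na\times2^nb$, shifted uniformly at random. Apply Bessel's inequality to the tents of those dyadic subrectangles that lie in $Q_N$. Taking expectations and letting $n\to\infty$ gives

$$\sum_{i,j\in\mathbb Z}F_N(2^ia,2^jb)\le\|\lambda-\nu_N\|_{Q_N}^2.$$

Put $L=\frac12\ln N-\ln\ln N$ and $\omega_N(h)=(2LN)^{-1}\int_{\mathbb R}F_N(e^v,he^{-v})\,dv$. Integrating the last inequality with $(a,b)=(e^v,he^{-v})$ over $0\le v\le\ln2$ yields

$$\sum_{l\in\mathbb Z}\omega_N(2^lh)\le\kappa\ln2+o(1),\qquad h>0.$$

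Let $U$ and $V$ be independent and uniform on $Q_N$ and $[-L,L]$, respectively, and put $T(s,t)=U+(e^Vs,e^{-V}t)$. Let $\Pi_N$ be the counting measure of the preimages under $T$ of the atoms of $\nu_N$. Let $\mathcal T$ be the linear span of the tents of rectangles with rational vertices, and put $\ell_N(g)=\nu_N(g\circ T^{-1})$ for $g\in\mathcal T$.

Since $T$ preserves area, $\mathsf E\Pi_N\le\lambda$ and $\Lambda_S\circ T^{-1}=\Lambda_{TS}$. Hence

$$\mathsf E\big[(\lambda-\ell_N)(\Lambda_S)^2;\ TS\subset Q_N\big]\le|S|\,\omega_N(|S|).$$

Moreover, $\mathsf P(TS\subset Q_N)\to1$, because $e^L=o(\sqrt N)$. It follows that $\Pi_N$ is tight in the vague topology, and so is each of the countably many variables $\ell_N(\Lambda_S)$. Along a further subsequence they converge jointly in law. By Skorokhod's theorem we may assume almost sure convergence.

The limit consists of a locally finite counting measure $\Pi$ and a linear functional $\ell$ on $\mathcal T$. With $\omega=\liminf\omega_N$, Fatou's lemma gives

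$$\mathsf E\Pi\le\lambda,\qquad\mathsf E\,(\lambda-\ell)(\Lambda_S)^2\le|S|\,\omega(|S|),\qquad\sum_{l\in\mathbb Z}\omega(2^lh)\le\kappa\ln2.\tag{A.4}$$

Precomposing $T$ with a fixed map $(s,t)\mapsto u+(e^vs,e^{-v}t)$ changes its law by $o(1)$ in total variation, since $L\to\infty$ and $e^L=o(\sqrt N)$. So the law of $\Pi$ is invariant under all such maps, and the law of $(\Pi,\ell)$ is invariant under integer translations.

*Step 2: $\ell$ is a weighted sum of point values.* Almost surely, both coordinates of every point of $\Pi$ are irrational. Each $g\in\mathcal T$ is therefore bilinear near each such point. If $g$ vanishes near all points of $\Pi$, then eventually $\Pi_N(\operatorname{supp}g)=0$, so $\ell(g)=0$. Any bilinear germ at a point of $\Pi$ is realized by an element of $\mathcal T$ with arbitrarily small support. Consequently

$$\ell(g)=\sum_{p\in\operatorname{supp}\Pi}\big(w_pg+w_p^{(1)}g_s+w_p^{(2)}g_t+w_p^{(3)}g_{st}\big)(p).$$

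Fix a unit square with integer vertices. By (A.4), the sum of $(\lambda-\ell)(\Lambda_S)^2$ over its subrectangles of any one level $(i,j)$ has mean at most $\kappa\ln2$. Summing with weights $(1+i)^{-2}(1+j)^{-2}$ shows that almost surely $\ell(\Lambda_S)=O((1+i)(1+j))$.

Let $S=I\times J$ be the subrectangle of level $(i,j)$ containing a point $p=(s,t)$ of $\Pi$. For large $i,j$ it contains no other point of $\Pi$. We have $|\Lambda_I'(s)|=2^{i/2}$ and $0<\Lambda_I(s)\le2^{-i/2}$, and likewise for $J$. Letting $i\to\infty$ with $j$ fixed and large forces

$$w_p^{(1)}\Lambda_J(t)+w_p^{(3)}\Lambda_J'(t)=0.$$

Letting $j\to\infty$ now gives $w_p^{(3)}=0$, and hence $w_p^{(1)}=0$. By symmetry $w_p^{(2)}=0$. Thus $\ell=\sum_pw_p\delta_p$.

*Step 3: cutting out a finite rule.* Fix an integer $q\ge1$ and a number $W\ge1$. For a large integer $k$, put $R=[0,k]^2$, $A=k^2$ and $m=\lceil q^{-1}\log_2A\rceil$. Call a level $(i,j)$ of $R$ *coarse* if $\lfloor i/m\rfloor+\lfloor j/m\rfloor\le q$, and *fine* otherwise.

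Call a point $p\in R$ of $\Pi$ *bad* if either of the following holds:

- $|w_p|>W$;
- $p$ lies in a subrectangle $S$ of level $(um,(q-u)m)$, for some $u\in\{0,\dots,q\}$, with $\Pi(S)>W$.

The subrectangles in the second condition have area in $(2^{-q},1]$, so there are at most $(q+1)2^qA$ of them. Put $Z=\Pi([0,1]^2)$. By invariance, the mean number of bad points is at most

$$A\Big(\mathsf E\,\#\{p\in[0,1]^2:|w_p|>W\}+(q+1)2^q\,\mathsf E[Z;Z>W]\Big).\tag{A.5}$$

The bracket does not depend on $k$, and it tends to zero as $W\to\infty$.

Let $\mathcal I_n$ be piecewise linear interpolation on $[0,k]$ with mesh $k2^{-n}$. On $H_0^1[0,k]$ it is the orthogonal projection onto the tents of levels below $n$. So the projection of $H_0(R)$ onto the coarse tents is

$$\mathcal P=\sum_{u=0}^q\big(\mathcal I_{(u+1)m}-\mathcal I_{um}\big)\otimes\mathcal I_{(q-u+1)m}.$$

The functional $g\mapsto(\mathcal Pg)(p)$ is therefore a rule with at most $8(q+1)$ atoms. It agrees with $\delta_p$ on coarse tents and vanishes on fine ones. Restrict $\ell$ to $R$, and replace $\delta_p$ by this rule for every bad $p$. Call the result $\tilde\nu_k$.

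Coarse levels have $i+j<(q+2)m$, so each value of $i+j$ occurs at most $(q+2)m$ times. By (A.4), their mean contribution to the sum (A.3) for $\lambda-\tilde\nu_k$ is at most

$$A(q+2)m\,\kappa\ln2=\big(1+2/q+o(1)\big)\kappa A\ln A.$$

A fine rectangle $S$ has $i+j\ge(q+1)m$, and it lies in one of the subrectangles used to define bad points. It therefore contains at most $W$ points that are not bad, and

$$(\lambda-\tilde\nu_k)(\Lambda_S)^2\le2|S|\big(|S|+W^3\Pi(S)\big).$$

Hence the mean contribution of the fine levels is at most

$$2(1+W^3)A^2\sum_{n\ge(q+1)m}(n+1)2^{-n}=o(A).$$

By (A.5), for each $q$ we can choose $W$ so that the mean number of replacement atoms is at most $A/q$. Now let $q\to\infty$ sufficiently slowly with $k$. Then $W=o((\ln A)^{1/4})$, the mean number of replacement atoms is $o(A)$, and the total number $n_k$ of atoms satisfies

$$\mathsf En_k\le(1+o(1))A,\qquad A^3\,\mathsf Ee_{n_k}^2\le\mathsf E\|\lambda-\tilde\nu_k\|_R^2\le(\kappa+o(1))A\ln A.\tag{A.6}$$

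*Step 4: the number of atoms concentrates.* The variables $n_k/A$ are tight, and any limit in law $X$ has $\mathsf EX\le1$. Fix $\delta>0$. The definition of $\kappa$ and the monotonicity of $e_n$ give, uniformly in $n$,

$$A^2e_n^2/\ln A\ge(\kappa-o(1))\max(n/A,\delta)^{-2}.$$

By (A.6), $\mathsf E\max(X,\delta)^{-2}\le1$ for every $\delta$, so $\mathsf EX^{-2}\le1$. Strict convexity in Jensen's inequality forces $X=1$.

Hence there are $\delta_k\to0$ such that, with probability tending to one, $n_k\le(1+\delta_k)A$ and there are at most $\delta_kA$ replacement atoms. By (A.6), some outcome in this event has $\|\lambda-\tilde\nu_k\|_R^2\le(\kappa+o(1))A\ln A$.

Given any large $N$, take the largest $k$ with $(1+\delta_k)k^2\le N$, so that $A\sim N$. Rescale the chosen outcome to the unit square. This rule has at most $N$ atoms and squared error at most $(\kappa+o(1))N^{-2}\ln N$. All but $o(N)$ of its weights have modulus at most $W/A\le(\ln N)^{1/4}/N$. $\square$

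### A.3 Proof of Theorems 2.4 and 3.1

We localize to small cells, as in quantization theory (Zador, 1982), and treat the cell boundaries by blending interpolation (Gordon, 1971).

*Reduction to cubature.* A linear change of parameters affects neither side of (3.2). So we may assume that $M_\infty$ is the identity, and then $\psi=|\phi|$.

Let $P_\xi$ be the projection in $\mathcal H$ onto the span of the kernel sections at the design points. Then $M(\xi)$ is the Gram matrix of the $P_\xi f_j$, and its eigenvalues lie in $[0,1]$. With $\Delta(\xi)=\sum_j\|f_j-P_\xi f_j\|_{\mathcal H}^2$, we have

$$1-e^{-\Delta(\xi)}\le1-\det M(\xi)\le\Delta(\xi).$$

It therefore suffices to study $\Delta$.

Integration by parts in (3.1), in both variables, gives $\langle f_j,g\rangle_{\mathcal H}=\rho_j(g)$. Here $\rho_j$ is $\phi_j\lambda$ plus a finite signed measure on $\partial\mathcal X$. Writing $\|\cdot\|_*$ for the dual norm of $\mathcal H$, we obtain

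$$\Delta(\xi)=\sum_j\ \min_{\operatorname{supp}\nu\subset\xi}\|\rho_j-\nu\|_*^2.\tag{A.7}$$

Divide each side of $\mathcal X$ into $k\geq2$ equal parts, and let $p_R$ be the centre of the cell $R$. Below, $c$ denotes constants independent of $k$ and $N$. For $g\in H_0(R)$, Poincaré's inequality bounds $\|g_s\|_{L_2}$, $\|g_t\|_{L_2}$ and $\|g\|_{L_2}$ by $(c/k)\|g_{st}\|_{L_2}$. Hence

$$4\alpha\beta\|g\|_{\mathcal H}^2\le(1+c/k)\|g_{st}\|_{L_2}^2.\tag{A.8}$$

By the same bounds and the product rule, multiplication by $\phi_j-\phi_j(p_R)$ has norm at most $c/k$ on $H_0(R)$. So for every finite signed measure $\rho$,

$$\Big|\,\|\phi_j\rho\|_R-|\phi_j(p_R)|\,\|\rho\|_R\Big|\le\frac ck\|\rho\|_R.\tag{A.9}$$

*Lower bound.* Let $|\xi_N|\le N$, and let $N_R$ count its points in the interior of $R$. If $|\phi_j(p_R)|>c/k$ with $c$ large enough, then $\phi_j$ has no zero on $R$, and there $\phi_j\lambda-\nu=\phi_j(\lambda-\nu/\phi_j)$. By (A.9), every rule $\nu$ on $\xi_N$ therefore satisfies

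$$\|\rho_j-\nu\|_R\ge\big(|\phi_j(p_R)|-c/k\big)_+|R|^{3/2}e_{N_R}.$$

The spaces $H_0(R)$ are mutually orthogonal in $\mathcal H$. So (A.7) and (A.8) give

$$\Delta(\xi_N)\ge\frac{4\alpha\beta}{1+c/k}\sum_Rv_R^3e_{N_R}^2,\qquad v_R:=\big(\psi(p_R)-c/k\big)_+^{2/3}|R|.$$

Every subsequence has a further subsequence along which $N_R/N\to x_R$ for all $k$ and $R$. Along it, Theorem 2.2 yields

$$\liminf\frac{N^2\Delta(\xi_N)}{\ln N}\ge\frac{4\alpha\beta\kappa}{1+c/k}\sum_{R:\,v_R>0}\frac{v_R^3}{x_R^2},\tag{A.10}$$

where a term with $x_R=0$ is infinite. Since $\sum x_R\le1$, Hölder's inequality bounds the sum from below by $(\sum v_R)^3$. As $k\to\infty$, we have $\sum v_R\to\Psi:=\int\psi^{2/3}d\lambda$. This proves the lower bound in (3.2).

*Limiting density.* Suppose that $\xi_N$ attains (3.2), and put $u_R=v_R/\Psi$. By (A.10), $u_R=0$ whenever $x_R=0$, and $\sum u_R^3/x_R^2\le1+c/k$ over the remaining cells. Sum the inequality

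$$\frac{2(u-x)^2}x\le\frac{(u-x)^2(u+2x)}{x^2}=\frac{u^3}{x^2}+2x-3u$$

over these cells and apply the Cauchy–Schwarz inequality. This gives

$$2\Big(\sum_R|u_R-x_R|\Big)^2\le3+\frac ck-3\sum_Ru_R\longrightarrow0\qquad(k\to\infty).$$

In particular $\sum x_R\to1$, so points on cell boundaries are negligible. The cell diameters tend to zero, and the asserted weak convergence follows.

*Upper bound.* Fix $k$ and put $\bar v_R=(\psi(p_R)+c/k)^{2/3}|R|$. Choose $x_R$ proportional to $\bar v_R$ with $\sum x_R=1-1/k$. Let $\nu_R$ be the rule of Theorem 2.2 with at most $\lfloor x_RN\rfloor$ atoms, rescaled to $R$. Put $\chi_j=\rho_j-\phi_j\sum_R\nu_R$.

Let $\mathcal J_s$ and $\mathcal J_t$ be piecewise linear interpolation, in the respective variable, at the division points. For $g\in\mathcal H$ write

$$g=g^0+\mathcal Bg,\qquad\mathcal B=\mathcal J_s+\mathcal J_t-\mathcal J_s\mathcal J_t.$$

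On each cell, $g^0=(1-\mathcal J_s)(1-\mathcal J_t)g$ belongs to $H_0(R)$. Its mixed derivative is an orthogonal projection of $g_{st}$, so $\|g_{st}^0\|_{L_2}^2\le4\alpha\beta\|g\|_{\mathcal H}^2$. By (A.9),

$$\sum_j\sup_{\|g\|_{\mathcal H}\le1}\chi_j(g^0)^2\le\big(4\alpha\beta\kappa+o(1)\big)\frac{(\sum_R\bar v_R)^3}{(1-1/k)^2}\,\frac{\ln N}{N^2}.\tag{A.11}$$

It remains to approximate the functional $g\mapsto\chi_j(\mathcal Bg)$. For each point $p$, the functional $g\mapsto(\mathcal Bg)(p)$ is a rule with at most eight atoms and total variation at most three. It is supported on the $2k+2$ lines that bound the cells. By the bound on the weights in Theorem 2.2, $g\mapsto\chi_j(\mathcal Bg)$ is the sum of a rule with $o(N)$ atoms and a measure on these lines of total variation $O((\ln N)^{1/4})$. We add the atoms of this rule to the design and reproduce it exactly.

Split the remaining measure among the lines. On a line carrying total variation $V$, choose at most $n+1$ points, including the endpoints, so that each open gap carries variation at most $V/n$. Move the mass of each gap to one of its endpoints. This changes the integral of $g$ by at most $(V/n)\int|g'|$, with the derivative and the integral taken along the line. Restriction to the line is a contraction from $\mathcal H$ to $\mathcal H_\alpha$ or $\mathcal H_\beta$, so the change is at most $cV\|g\|_{\mathcal H}/n$.

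Take $n=\lceil N(\ln N)^{-1/8}\rceil$. This uses $o(N)$ further points and leaves an error $O((\ln N)^{3/8}/N)=o(\sqrt{\ln N}/N)$ in $\|\cdot\|_*$. After doing so for every $j$, the design has at most $N$ points when $N$ is large. By (A.7), its value of $\Delta$ obeys the bound in (A.11). Letting $k\to\infty$ completes the proof of Theorem 3.1.

*Constant trend.* For $f=1$ we have $\phi=\alpha\beta/4$ and $\psi=\phi/\sqrt{M_\infty}$. So Theorem 3.1 gives (2.1) and the uniform limit.

Since $\phi$ is constant, (A.9) holds with zero on the right. The construction can therefore be carried out with the single cell $\mathcal X$ and one rule of $N-o(N)$ atoms from Theorem 2.2. The measure left on $\partial\mathcal X$ is then a linear combination of finitely many measures that do not depend on $\alpha,\beta$. These are length on each edge, the corner masses, and the measure produced by the atoms of small weight. Choosing the boundary points for the sum of their variations gives designs that attain (2.1) for all $\alpha,\beta$. $\square$
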